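# How Far Must a Loss Be Flat? Sharp Hessian-Trace Generalization Bounds from Local Flatness

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace of the loss Hessian is a standard measure of flatness. Zhang, Li and Ju (2024) bound the generalization error over a weight ball of radius $r$ by $\sqrt{C\alpha r^2/n}$ plus a remainder $O(n^{-3/4})$, where $C$ bounds the loss, $\alpha$ bounds the trace, and $n$ is the sample size. The remainder hides the number of parameters $p$. We determine what this dependence must be when the loss is known to be flat only on a ball of radius $R\ge 2r$. If the Hessian has trace norm at most $\alpha$ there, the additional cost is of exact order
$$\min\Big\{C,\ \frac{\alpha r^2}{\log(R/r)}\Big\}\cdot\min\Big\{1,\ \frac rR\sqrt{\frac pn}\Big\}.$$
Thus flatness on a ball whose radius does not depend on $p$ gives a guarantee that does not depend on $p$. If only the absolute value of the trace is bounded, the first factor must be replaced by $C$.

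The proof rests on an approximation theorem: a function whose Hessian has bounded trace norm is within $O(\alpha r^2/\log d)$ of a function of $d$ linear forms. No Lipschitz condition on the Hessian is needed. Matching lower bounds give the worst-case generalization gap, up to universal constants, in all six parameters. Under a two-sided trace bound we also keep the leading constant of the earlier theorem and reduce its remainder to an explicit $O(1/n)$.

## 1 Introduction

Flat regions of the loss surface have long been associated with good generalization (Hochreiter and Schmidhuber, 1997), and several training methods search for them (Foret et al., 2021). To support one such method, Zhang, Li and Ju (2024, Theorem 2.1) relate the population loss $L$ to the empirical loss $\hat L$ by
$$L(W)\le(1+\epsilon)\hat L(W)+(1+\epsilon)\sqrt{\frac{C\alpha r^2}{n}}+O\big(n^{-3/4}\log\delta^{-1}\big).\tag{1}$$
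They assume that the loss lies in $[0,C]$, that the weights have norm at most $r$, and that the Hessian is Lipschitz with trace at most $\alpha$ on the hypothesis space.

The attraction of (1) is that its leading term does not involve the dimension $p$. However, its proof adds Gaussian noise of scale $\sigma$ to every weight. This moves $W$ by about $\sigma\sqrt p$, which can be far outside the region where flatness is assumed. The resulting Taylor error is proportional to $p^{3/2}n^{-3/4}$, and it dominates for over-parameterized models. This leads to the question of the paper: *what does flatness on a bounded region imply when $p$ is large?*

We separate the radius $r$ of the hypothesis space from the radius $R$ of the flat region. Our main result, Theorem 2.2, shows that the dimension enters only through $K=pr^2/R^2$. Under a bound on the trace norm, its whole effect is also capped by $O(\alpha r^2/\log(R/r))$, however large $p$ is. To obtain the cap, we show that each loss nearly depends on a few directions, and that noise restricted to these directions essentially stays in the flat region.

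We then prove that these rates cannot be improved. The lower bounds also separate three meanings of "bounded trace". Table 1 compares the results.

**Table 1.** Terms added to $\sqrt{C\alpha r^2/n}$, omitting constants and confidence terms. Here $K=pr^2/R^2$, $R\ge2r$, and $\phi_\epsilon(x)=\min\{1,\sqrt x,x/\epsilon\}$.

| Result | Assumption on the Hessian | Additional term | Optimal? |
|---|---|---|---|
| Zhang, Li and Ju | trace $\le\alpha$, Lipschitz | proportional to $p^{3/2}n^{-3/4}$ in the proof | no |
| Theorem 2.2 | absolute trace $\le\alpha$ within radius $R$ | $C\,\phi_\epsilon(K/n)$ | yes, for $\epsilon=0$ |
| Theorem 2.2 | trace norm $\le\alpha$ within radius $R$ | $\min\{C,\frac{\alpha r^2}{\log(R/r)}\}\,\phi_\epsilon(K/n)$ | yes, for all $\epsilon\in[0,1]$ |
| Theorem 3.1(b) | trace $\le\alpha$ everywhere | excess loss can be $\min\{C,\alpha r^2\}\,\phi_\epsilon(p/n)$ | lower bound |

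The paper makes three contributions. The first is a dimension-free approximation theorem for functions whose Hessian has bounded trace norm. The second is a pair of generalization bounds that replace the remainder of (1) by explicit terms and use the loss only on a bounded set. The third is a set of lower bounds that identify the worst-case gap.

**Organization:** Section 2 describes the approach and states the upper bounds. Section 3 gives the lower bounds and the exact rates. Section 4 discusses related work, and Section 5 states the limitations. Complete proofs are in Appendices A and B.

## 2 Our Approach

Let $|\cdot|$ be the Euclidean norm, and let $B_s\subset\mathbb R^p$ be the closed ball of radius $s$ around the origin. In fine-tuning, the origin represents the pretrained weights. Given independent samples $z_1,\dots,z_n$ from a distribution $\mathcal D$, put
$$L(W)=\mathbb E_{z\sim\mathcal D}\,\ell(W,z),\qquad \hat L(W)=\frac1n\sum_{i=1}^n\ell(W,z_i).$$
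The hypothesis space is $B_r$. The loss is measurable in $z$. On $B_R$ it is twice continuously differentiable in $W$ and takes values in $[0,C]$.

For $\alpha>0$ we consider three conditions, each imposed for all $W\in B_R$ and all $z$:
$$\text{(S)}\ \ \operatorname{Tr}[\nabla^2\ell]\le\alpha,\qquad \text{(T)}\ \ \big|\operatorname{Tr}[\nabla^2\ell]\big|\le\alpha,\qquad \text{(N)}\ \ \|\nabla^2\ell\|_*\le\alpha .$$
The trace norm $\|\cdot\|_*$ is the sum of the absolute eigenvalues. Condition (N) implies (T), which implies (S), and they coincide for convex losses. Zhang, Li and Ju call their parameter the trace norm and define it by the formula in (S), with $R=r$.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to universal constants.

### 2.1 Motivating Examples

For fixed $p$, a bound stronger than (1) is classical. If the losses are $\Lambda$-Lipschitz on $B_r$, a net of mesh $C/(n\Lambda)$ and the multiplicative Chernoff bound give
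$$L(W)-(1+\epsilon)\hat L(W)\lesssim \frac{C}{\epsilon n}\Big(p\log\big(2+n\Lambda r/C\big)+\log\frac e\delta\Big).\tag{2}$$
A Hessian-based bound is therefore useful to the extent that it improves the dependence on $p$.

With $R=r$, some dependence on $p$ is unavoidable. Adapting an example of Shalev-Shwartz et al. (2010), let $z$ be a uniformly random subset of $\{1,\dots,p\}$ and let $\ell(W,z)=\sum_{j\in z}W_j^4$. On $B_1$ this loss is convex, lies in $[0,1]$, and has a Lipschitz Hessian of trace at most $12$. If $p=2^n$, then with probability at least $1-1/e$ some index $j$ is absent from every sample. The corresponding basis vector has $\hat L=0$ and $L=1/2$.

On $B_R$, the trace in this example grows to $12R^2$. One may thus hope that flatness on a larger ball rules out such behavior.

### 2.2 Description of the Dimension Reduction

The next theorem confirms this. Neither its hypothesis nor its conclusion involves $p$.

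**Theorem 2.1.** *Let $d\ge3$ be an integer and let $R\ge3r\sqrt{d+1}$. If $f\in C^2(B_R)$ satisfies $\|\nabla^2f\|_*\le\alpha$, there is an orthogonal projection $\Pi$ of rank at most $d$ such that*
$$\max_{W\in B_r}|f(W)-f(\Pi W)|\lesssim\frac{\alpha r^2}{\log d}.$$

The projection is built greedily. Start from the span of $\nabla f(0)$, and repeatedly add a point at which the current projection has the largest error. After $d$ steps, add Gaussian noise of variance $r^2/\log d$ inside the resulting subspace. The noise changes expected values of $f$ by $O(\alpha r^2/\log d)$. The smoothed errors of the $d$ steps are inner products of one function with $d$ orthogonal functions, so Bessel's inequality makes one of them small. Appendix A.2 contains the proof.

### 2.3 Generalization Guarantee and Proof Sketch

Define
$$A=\frac{\alpha r^2}{C},\qquad K=\frac{pr^2}{R^2},\qquad \gamma=\begin{cases}C&\text{under (T)},\\[2pt] \min\Big\{C,\dfrac{\alpha r^2}{\log(eR/r)}\Big\}&\text{under (N)}.\end{cases}$$
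Let $\phi_\epsilon(x)=\min\{1,\sqrt x,x/\epsilon\}$, with the last entry omitted when $\epsilon=0$.

**Theorem 2.2 (main bound).** *Let $R\ge2r$, assume (T) or (N), and fix $\epsilon\in[0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $W\in B_r$ satisfies*
$$L(W)\le(1+\epsilon)\hat L(W)+c\left[\sqrt{\frac{C\alpha r^2}{n}}+\gamma\,\phi_\epsilon\Big(\frac Kn\Big)+C\,\phi_\epsilon\Big(\frac{\log(e/\delta)}n\Big)\right],$$
*where $c$ is a universal constant.*

For fixed $\epsilon>0$, the last two terms are $O(1/n)$. Under (N), taking $\epsilon=0$ gives, in every dimension,
$$L(W)-\hat L(W)\lesssim\sqrt{\frac{C\alpha r^2}n}+\frac{\alpha r^2}{\log(R/r)}+C\sqrt{\frac{\log(e/\delta)}n}.\tag{3}$$

**Proof Sketch:** After symmetrization, we must bound the correlation between random signs and the losses at a weight vector chosen from those signs. We perturb this vector by a Gaussian truncated to stay in $B_R$. An exact identity expresses the change in loss as an integral of Hessian traces over noise levels. Applying a change of measure at every level gives the first term and leaves no Taylor remainder.

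Staying in $B_R$ limits the noise, which costs a divergence of order $K$. Under (T), this cost is paid on losses of size $C$. Under (N), Theorem 2.1 splits each loss into a low-dimensional part and a residual of size $O(\gamma)$. The low-dimensional part extends to all of $\mathbb R^p$ with controlled Hessian trace, so it tolerates unrestricted noise. Only the residual pays for $K$. See Appendix A.3.

The next result retains the constant of (1). Its leading term uses only the signed bound in (S), and the lower bound on the trace appears only in the remainder.

**Theorem 2.3.** *Let $R>r$, and suppose that $-\beta\le\operatorname{Tr}[\nabla^2\ell]\le\alpha$ on $B_R$, where $\beta\ge\alpha$. Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $W\in B_r$ satisfies*
$$L(W)\le(1+\epsilon)\hat L(W)+(1+\epsilon)\sqrt{\frac{C\alpha r^2}n}+\frac4{\epsilon n}\left(\frac{\beta^2r^2}\alpha+\frac{Cpr^2}{(R-r)^2}+C\log\frac8\delta\right).$$

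The proof is in Appendix A.4.

## 3 Optimal Rates

We first show that the dimension-dependent term of Theorem 2.2 is necessary, including its logarithm.

**Theorem 3.1.** *Fix $n\ge1$ and $\epsilon\in[0,1]$, and put $T_\epsilon=\max_{W\in B_r}\big(L(W)-(1+\epsilon)\hat L(W)\big)$.*

*(a) If $R\ge r$ and $K\ge48$, there is a problem satisfying (N) with $\mathbb ET_\epsilon\gtrsim\gamma\,\phi_\epsilon(K/n)$. Its Hessians are Lipschitz on $B_R$ in trace norm, with a constant depending only on $C$, $r$ and $R$.*

*(b) If $p\ge48$, there is a problem with smooth, compactly supported losses that lie in $[0,C]$ and satisfy (S) on all of $\mathbb R^p$, for which $\mathbb ET_\epsilon\gtrsim\min\{C,\alpha r^2\}\,\phi_\epsilon(p/n)$.*

Part (a) with $R=r$ meets all the assumptions of (1). Taking $p=48n$ shows that the constant hidden in (1) must grow with $p$. When $\alpha r^2\ge C$ and $p\le\epsilon^2n$, it also shows that (2) is optimal under those assumptions, up to its logarithm. Part (b) shows that enlarging $R$ does not help under (S) alone. Hence both a larger flat region and some control of negative curvature are needed.

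For part (a), we choose exponentially many directions in $K$, of which only $O(R^2/r^2)$ can be strongly correlated with any one point of $B_R$. A smooth maximum over so few active directions has curvature logarithmic in $R/r$.

**The worst-case gap:** Let $\mathcal G$ be the supremum of $\mathbb E\max_{W\in B_r}|L(W)-\hat L(W)|$ over all problems that satisfy the chosen condition, (T) or (N).

**Theorem 3.2.** *For all $n,p\ge1$, all $C,\alpha,r>0$ and all $R\ge2r$,*
$$\mathcal G\asymp C\min\left\{1,\sqrt{\frac{1+p\log(1+A/p)}n}\right\}+\gamma\min\left\{1,\sqrt{\frac Kn}\right\}.$$

When $1\le A\le\min\{p,n\}$, the first term has order $\sqrt{C\alpha r^2/n}$. Both theorems are proved in Appendix B.

**Remark 3.3.** Take $\alpha r^2=C$, and ask how large $R$ must be for the rate $\sqrt{C\alpha r^2/n}$ to hold. Under (T), the condition is $\min\{n,K\}\lesssim1$, which for large $n$ means $R/r\gtrsim\sqrt p$. Under (N), the condition is
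$$\log(R/r)\gtrsim\sqrt n\qquad\text{or}\qquad R/r\gtrsim\sqrt p/\log(ep).$$
A fixed small accuracy is reached under (N) with a radius and sample size independent of $p$. Under (T), no such radius exists.

## 4 Discussions and Related Work

The closest work is Zhang, Li and Ju (2024), which builds on the Hessian-based analysis of fine-tuning by Ju, Li and Zhang (2022). The leading term and the use of weight perturbations come from there. Lemire Paquin, Chaib-Draa and Giguère (2026) derandomize PAC-Bayes bounds by controlling the generalization gap of the difference between perturbed and unperturbed losses. Theorem 2.3 uses this decomposition. Their bounds involve Jacobians and Hessians of the predictor under Gaussian noise, whereas ours use the loss Hessian on a bounded set. Haddouche et al. (2025) connect flatness to generalization through gradient norms and functional inequalities.

Truncated perturbations appear in Neyshabur, Bhojanapalli and Srebro (2018) and Wang et al. (2018). Foret et al. (2021) use the worst training loss in a bounded neighborhood. Their bound has a dimension-dependent term comparable to $\sqrt{K/n}$, and assumes that perturbation does not decrease the population loss. Neu et al. (2021), Wang and Mao (2022) and Peng et al. (2026) use auxiliary Gaussian noise to obtain flatness-dependent bounds for SGD. We are not aware of an earlier bound with the dimension-free cap in (3), or of a determination of the dependence on $R$.

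Several tools in our proofs are standard. Lemma A.3 is a change-of-measure inequality in the manner of Xu and Raginsky (2017) and Steinke and Zakynthinou (2020). Its use at many noise levels is a form of chaining, as in Asadi, Abbe and Verdú (2018). Offset Rademacher processes were studied by Liang, Rakhlin and Sridharan (2015), and their concentration by Kanade, Rebeschini and Vaškevičius (2024).

Our lower bounds borrow the use of exponentially many separated directions from Feldman (2016). Schliserman, Vansover-Hager and Koren (2025) use related constructions to exhibit flat minima that generalize poorly. The additional task here is to control the trace norm throughout $B_R$. Finally, approximation by functions of few linear forms has been studied in mean square, for example by Zahm et al. (2020). Theorem 2.1 gives a uniform approximation, which suits weights chosen after seeing the data.

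## 5 Conclusion and Limitations

We have determined how much uniform generalization follows from a bound on the Hessian trace over a ball. The dimension enters through $pr^2/R^2$. A bound on the trace norm caps its effect at order $\alpha r^2/\log(R/r)$, and a bound on the trace alone does not.

**Limitations:** Our upper bounds drop the Lipschitz assumption of (1), but they require $R>r$ and a lower bound on the trace. Theorem 3.1 shows that neither requirement can simply be removed. As in (1), $\alpha$ is a supremum over weights and data, so it cannot be read off from one trained model. We have not optimized the universal constants. For $\epsilon>0$ we claim optimality only for the dimension-dependent term under (N). The full characterization is for $\epsilon=0$ and $R\ge2r$.

## A Omitted Proofs from Section 2

Replacing $\ell(W,z)$ by $\ell(rW,z)$ changes $(r,R,\alpha,\beta)$ to $(1,R/r,\alpha r^2,\beta r^2)$ and preserves all the statements. **In both appendices we take $r=1$.** We write $\Delta f=\operatorname{Tr}[\nabla^2f]$. The trace norm dominates the operator and Frobenius norms, and it does not increase when a quadratic form is restricted to a subspace.

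Besides textbook concentration inequalities, we use the following results. Throughout, $\xi$ is uniform on $\{-1,1\}^n$.

- **Poincaré inequality** (Brascamp and Lieb, 1976). If $Z$ is a standard Gaussian conditioned on a convex body and $h$ is $C^1$, then $\operatorname{Var}h(Z)\le\mathbb E|\nabla h(Z)|^2$.
- **Contraction** (Ledoux and Talagrand, 1991). If $\psi$ is $1$-Lipschitz and $S\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{t\in S}\sum_i\xi_i\psi(t_i)\le\mathbb E\sup_{t\in S}\sum_i\xi_it_i$.
- **Convex infimum convolution** (Maurey, 1991). If $\Phi:\mathbb R^n\to\mathbb R$ is convex and $Q\Phi(x)=\inf_y\{\Phi(y)+|x-y|^2/16\}$, then $\mathbb Ee^{Q\Phi(\xi)}\,\mathbb Ee^{-\Phi(\xi)}\le1$. By Jensen's inequality, $\mathbb Ee^{Q\Phi(\xi)}\le e^{\mathbb E\Phi(\xi)}$.
- **Linear PAC-Bayes bound** (McAllester, 2013, Theorem 2). Fix a loss in $[0,C]$, a prior $\mathcal P$ and $\epsilon>0$. With probability at least $1-\delta$, every posterior $\mathcal Q$ satisfies
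$$\mathbb E_{\mathcal Q}L\le(1+\epsilon)\mathbb E_{\mathcal Q}\hat L+\frac{(1+\epsilon)^2C}{2\epsilon n}\Big(\mathrm{KL}(\mathcal Q\|\mathcal P)+\log\frac1\delta\Big).$$

### A.1 Bounded Perturbations

In a Euclidean space of dimension $k$, let $G$ be a standard Gaussian with density $\varphi$. Let $\varphi_0$ be the value of $\varphi$ on the sphere of radius $2\sqrt k$. Let $Z$ be $G$ conditioned on $|G|\le2\sqrt k$, and let $Z'$ have density proportional to $(\varphi-\varphi_0)_+$.

The normalizing constants are $\nu=\mathbb P(|G|\le2\sqrt k)$ and $\nu'=\int(\varphi-\varphi_0)_+$. Markov's inequality gives
$$\nu\ge\nu'\ge(1-e^{-k})\,\mathbb P(|G|^2\le2k)>1/4.$$
So $Z$ and $Z'$ are centered, lie in $B_{2\sqrt k}$, and have densities at most $4\varphi$.

**Lemma A.1.** *If $f$ is $C^2$ on the ball of radius $2\sigma\sqrt k$ around $w$, then*
$$\mathbb Ef(w+\sigma Z)-f(w)=\frac{\nu'}{\nu}\int_0^\sigma u\,\mathbb E\Delta f(w+uZ')\,du .$$
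*If $f$ is $C^2$ on the whole space and is bounded together with its first two derivatives, the identity also holds with $G$ in place of $Z$ and $Z'$, and $1$ in place of $\nu'/\nu$.*

*Proof.* We have $x\varphi(x)=-\nabla(\varphi-\varphi_0)(x)$, and $\varphi-\varphi_0$ vanishes on the boundary of $B_{2\sqrt k}$. Integration by parts gives
$$\frac d{du}\mathbb Ef(w+uZ)=\frac1\nu\int_{B_{2\sqrt k}}\langle x,\nabla f(w+ux)\rangle\varphi(x)\,dx=\frac u\nu\int_{B_{2\sqrt k}}(\varphi(x)-\varphi_0)\Delta f(w+ux)\,dx .$$
Now integrate in $u$. The Gaussian case is the same calculation on the whole space with $\varphi_0=0$. ∎

**Lemma A.2.** *If $\|\nabla^2f\|_*\le\alpha$ on the ball of radius $3\sigma\sqrt k$ around $w$, then*
$$\big\|f(w+\sigma Z)-f(w)-\sigma\langle\nabla f(w),Z\rangle\big\|_{L^2}\le2\alpha\sigma^2 .$$

*Proof.* Put $g(x)=\big(f(w+\sigma x)-f(w)-\sigma\langle\nabla f(w),x\rangle\big)/(\alpha\sigma^2)$. On $B_{3\sqrt k}$ we have $\|\nabla^2g\|_*\le1$ and $|g(x)|\le|x|^2/2$.

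For $x\in B_1$, let $F(x)=\mathbb Eg(x+Z)$. Lemma A.1 gives $|F-g|\le1/2$. Hence $|F(0)|\le1/2$ and $|F|\le1$. The Hessian of $F$ has operator norm at most one, so every unit vector $v$ satisfies
$$2\langle\nabla F(0),v\rangle\le F(v)-F(-v)+1\le3 .$$
Thus $|\mathbb E\nabla g(Z)|\le3/2$. The Poincaré inequality, applied to each partial derivative, gives $\mathbb E|\nabla g(Z)|^2\le9/4+1$. Applied to $g$, it gives $\mathbb Eg(Z)^2\le1/4+13/4<4$. ∎

For the rest of this subsection the dimension is $p$. For $x,y\in\mathbb R^n$ and a random vector $X\in\mathbb R^n$, write
$$\langle x,y\rangle_n=\frac1n\sum_ix_iy_i,\qquad\|X\|_n^2=\frac1n\sum_i\mathbb EX_i^2 .$$
For a tuple $f=(f_1,\dots,f_n)$ of functions, let $\mathfrak R(f)=\mathbb E\max_{x\in B_1}\langle\xi,f(x)\rangle_n$.

**Lemma A.3.** *Let $w=w(\xi)\in B_1$, let $U\in\{G,Z,Z'\}$ be independent of $\xi$, and put $Y=w+uU$. Every bounded measurable $\psi:\mathbb R^p\to\mathbb R^n$ satisfies*
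$$\big|\mathbb E\langle\xi,\psi(Y)\rangle_n\big|\le\sqrt{J(u)/n}\;\|\psi(Y)\|_n .$$
*For $U=G$ one may take $J(u)=u^{-2}$. For $U\in\{Z,Z'\}$ one may take either*
$$J(u)=3+u^{-2}\qquad\text{or}\qquad J(u)=3+2p\log\big(1+1/(pu^2)\big).$$

*Proof.* We first find a fixed law $\pi$ from which $x+uU$ has divergence at most $J(u)/2$ for every $x\in B_1$.

For $\pi=N(0,u^2I)$, the divergence is $|x|^2/(2u^2)$ when $U=G$. If $U$ is centered with density at most $4\varphi$, it is at most $\log4+|x|^2/(2u^2)$. For such $U$ and $\pi=N(0,\tau^2I)$ with $\tau^2=u^2+1/p$, it is at most
$$\log4+\frac p2\log\frac{\tau^2}{u^2}+\frac1{2\tau^2}\le\log4+p\log\Big(1+\frac1{pu^2}\Big).$$
The last step uses $t/(1+t)\le\log(1+t)$ with $t=1/(pu^2)$. Since $2\log4<3$, this covers all cases.

It follows that $(\xi,Y)$ has divergence at most $J(u)/2$ from the product of the uniform law and $\pi$. Under this product, $\exp\big(\lambda\sum_i\xi_i\psi_i-\frac{\lambda^2}2\sum_i\psi_i^2\big)$ has mean at most one. The Donsker–Varadhan inequality therefore gives
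$$\lambda n\,\mathbb E\langle\xi,\psi(Y)\rangle_n\le \tfrac12J(u)+\tfrac12\lambda^2n\|\psi(Y)\|_n^2$$
for every real $\lambda$. Optimize over $\lambda$. ∎

Functions defined only on a set containing the support of $Y$ are extended by zero when we apply this lemma.

For each choice of $J$, the function $u^2J(u)$ is nondecreasing. Lemmas A.1 and A.3 thus show that, if $|\Delta f_i|\le\alpha$ on $B_{1+2\sigma\sqrt p}$ for all $i$, then
$$\big|\mathbb E\langle\xi,f(w+\sigma Z)-f(w)\rangle_n\big|\le\alpha\int_0^\sigma u\sqrt{J(u)/n}\,du\le\alpha\sigma^2\sqrt{J(\sigma)/n}.\tag{4}$$
For functions as in the second part of Lemma A.1 with $|\Delta f_i|\le\alpha$ everywhere, (4) also holds with $G$ in place of $Z$ and $J(\sigma)=\sigma^{-2}$.

### A.2 Proof of Theorem 2.1

Divide $f$ by $\alpha$, so that $\alpha=1$. Let $V_0$ be the span of $\nabla f(0)$. For $j=1,\dots,d$, let $\Pi_{j-1}$ project onto $V_{j-1}$. Choose $w_j\in B_1$ attaining
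$$e_j=\max_{B_1}|f-f\circ\Pi_{j-1}|,$$
and set $u_j=\Pi_{j-1}w_j$ and $V_j=V_{j-1}+\mathbb Rw_j$. Each $\Pi_{j-1}$ has rank at most $d$, so it suffices to show that some $e_j$ is $O(1/\log d)$.

We may assume that every $e_j$ is positive. Then $V=V_d$ has dimension $k\in\{d,d+1\}$. From now on we work in $V$. Define
$$g(x)=\big(f(x)-f(0)-\langle\nabla f(0),x\rangle\big)\mathbf 1\{|x|\le R\}.$$
Then $|g(x)|\le|x|^2/2$. Since $w_j-u_j$ is orthogonal to $\nabla f(0)$, we have $e_j=|g(w_j)-g(u_j)|$.

**Smoothing.** Let $\sigma^2=1/\log d\le1$, and let $G$ be a standard Gaussian in $V$. Gaussian concentration gives $\mathbb P(|G|>2\sqrt k)\le e^{-k/2}$. By Hölder's inequality,
$$\theta:=\big\|(1+|G|^2)\mathbf 1\{|G|>2\sqrt k\}\big\|_{L^2}\lesssim ke^{-k/8}\lesssim\sigma^2 .$$
Because $R\ge3\sqrt k$, Lemmas A.1 and A.2 apply conditionally on $|G|\le2\sqrt k$. On the complementary event we use $|g(x)|\le|x|^2/2$. This gives, for $x\in V\cap B_1$,
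$$|\mathbb Eg(x+\sigma G)-g(x)|\le\sigma^2/2+2\theta,\qquad\|g(\sigma G)\|_{L^2}\le2\sigma^2+\theta.\tag{5}$$

**Orthogonality.** For $x\in V$, put $\Lambda_x=\exp\big(\langle x,G\rangle/\sigma-|x|^2/(2\sigma^2)\big)$. Then
$$\mathbb Eg(x+\sigma G)=\mathbb E[g(\sigma G)\Lambda_x],\qquad\mathbb E[\Lambda_x\Lambda_y]=e^{\langle x,y\rangle/\sigma^2}.$$
Let $D_j=\Lambda_{w_j}-\Lambda_{u_j}$. For $y\in V_{j-1}$ we have $\langle w_j,y\rangle=\langle u_j,y\rangle$, so $\mathbb E[D_j\Lambda_y]=0$. Since $w_i,u_i\in V_{j-1}$ for $i<j$, the variables $D_1,\dots,D_d$ are orthogonal. Moreover,
$$\mathbb ED_j^2=e^{|w_j|^2/\sigma^2}-e^{|u_j|^2/\sigma^2}\le d .$$
Bessel's inequality yields
$$\sum_{j=1}^d\big(\mathbb E[g(\sigma G)D_j]\big)^2\le d\,\|g(\sigma G)\|_{L^2}^2 .$$
Hence some $j$ satisfies $|\mathbb Eg(w_j+\sigma G)-\mathbb Eg(u_j+\sigma G)|\le\|g(\sigma G)\|_{L^2}$. By (5), $e_j\le3\sigma^2+5\theta\lesssim1/\log d$. ∎

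### A.3 Proof of the Main Bound

We first treat functions of few directions. The directions may differ between examples.

**Lemma A.4.** *Let $S\ge2$ and $d\ge1$. For each $i$, let $\Pi_i$ project onto a subspace $V_i$ of dimension at most $d$. Suppose that $g_i\in C^2(V_i\cap B_S)$ satisfies $|g_i|\le M$ and $\|\nabla^2g_i\|_*\le\alpha$. Then*
$$\mathfrak R\big((g_i\circ\Pi_i)_i\big)\lesssim\sqrt{M(\alpha+Md/S^2)/n}.$$

*Proof.* Take a smooth radial cutoff $\chi:V_i\to[0,1]$ equal to one on $B_{S/2}$ and zero outside $B_{3S/4}$, with $|\nabla\chi|\lesssim1/S$ and $|\Delta\chi|\lesssim d/S^2$. Taylor's formula with step $S/4$ gives $|\nabla g_i|\le8M/S+\alpha S/8$ on $B_{3S/4}$.

The function $(\chi g_i)\circ\Pi_i$ is defined on all of $\mathbb R^p$ and agrees with $g_i\circ\Pi_i$ on $B_1$. It is bounded by $M$ and has bounded first and second derivatives. By the product rule, its Laplacian is bounded in absolute value by some $\alpha'\asymp\alpha+Md/S^2$.

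Let $w(\xi)$ be a maximizer in the definition of $\mathfrak R$. The Gaussian versions of (4) and Lemma A.3 bound $\mathfrak R$ by $(\alpha'\sigma+M/\sigma)/\sqrt n$. Choose $\sigma^2=M/\alpha'$. ∎

The next lemma is the central estimate.

**Lemma A.5.** *Let $R\ge2$, and let $f_1,\dots,f_n:B_R\to[0,C]$ all satisfy (T), or all satisfy (N). For any $w=w(\xi)\in B_1$, put $\mu=\frac1n\sum_i\mathbb Ef_i(w)$ and $E_0=\sqrt{C(\alpha+\mu)/n}$. Then*
$$\mathbb E\langle\xi,f(w)\rangle_n\lesssim E_0+\min\Big\{\gamma,\ \sqrt{\gamma\min\{\gamma,\mu\}K/n}\Big\}.$$

*Proof.* Denote the left side by $X$. Set
$$\sigma^{-2}=1+A+36K,\qquad J=3+\sigma^{-2},\qquad Y=w+\sigma Z .$$
These choices give
$$1+3\sigma\sqrt p\le R,\qquad\alpha\sigma\le\sqrt{C\alpha},\qquad\sigma\sqrt J\le2,\qquad\sqrt J\le2+\sqrt A+6\sqrt K.\tag{6}$$
By (4) and (6),
$$X\le\mathbb E\langle\xi,f(Y)\rangle_n+2\sqrt{C\alpha/n}.\tag{7}$$
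Since $\mu\le C$, the last inequality in (6) also implies
$$\rho\sqrt{J/n}\lesssim E_0+\rho\sqrt{K/n}\qquad\text{whenever }0\le\rho\le\sqrt{C\mu}.\tag{8}$$

**Step 1: the case $\gamma=C$.** Lemma A.1 gives $\|f(Y)\|_n^2\le C(\mu+\alpha\sigma^2/2)$. Lemma A.3 and (6)–(8) then give $X\lesssim E_0+\sqrt{C\mu K/n}$. Also $X\le C$. This proves the lemma when $\gamma=C$.

From now on, assume (N) and $\gamma=\alpha/\log(eR)$.

**Step 2: projection.** Let $d=\lfloor R\rfloor$. There are projections $\Pi_i$ of rank at most $d$ such that $h_i=f_i\circ\Pi_i$ satisfies
$$|f_i-h_i|\le c_1\gamma\quad\text{on }B_1,$$
where $c_1$ is universal. For $R\ge10$ this is Theorem 2.1, since $3\sqrt{R+1}\le R$. For $R<10$, project onto the span of $\nabla f_i(0)$. Taylor's formula then bounds the error by $\alpha\lesssim\gamma$.

**Step 3: complexity of the projected losses.** For $x\in B_1$ and $0<s\le1$, move a distance $s$ against the gradient. Nonnegativity of $f_i$ gives $|\nabla f_i(x)|\le f_i(x)/s+\alpha s/2$. Taking $s=\min\{1,\sqrt{C/\alpha}\}$ yields $|\nabla f_i(x)|\le f_i(x)+\frac32\sqrt{C\alpha}$. Consequently,
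$$\big\|(|\nabla f_i(w)|)_i\big\|_n\le\sqrt{C\mu}+\tfrac32\sqrt{C\alpha}\lesssim\sqrt n\,E_0.\tag{9}$$

We claim that $\mathfrak R(h)\lesssim E_0$. If $Cd/R^2\le\alpha$, this is Lemma A.4 with $S=R$ and $M=C$.

Otherwise $\alpha d\le Cd^2/R^2\le C$. Write
$$h_i(x)=f_i(0)+\langle\Pi_i\nabla f_i(0),x\rangle+g_i(\Pi_ix),$$
where the Taylor remainder $g_i$ is bounded by $2\alpha$ on $B_2$. Lemma A.4 with $S=2$ bounds the contribution of the remainders by $O(\alpha\sqrt{d/n})=O(\sqrt{C\alpha/n})$. The affine parts contribute
$$\mathbb E\Big|\frac1n\sum_i\xi_i\Pi_i\nabla f_i(0)\Big|\le n^{-1/2}\big\|(|\nabla f_i(0)|)_i\big\|_n .$$
This is $O(E_0)$ by (9), because $|\nabla f_i(0)|\le|\nabla f_i(w)|+\alpha$ and $\alpha\le\sqrt{C\alpha}$. The claim follows.

**Step 4: the residual.** Put $\tilde h_i=(h_i-c_1\gamma)_+$. Contraction gives $\mathfrak R(\tilde h)\le\mathfrak R(h)\lesssim E_0$. On $B_1$,
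$$0\le f_i-\tilde h_i\le\min\{f_i,2c_1\gamma\}.$$
Hence $X\le\mathfrak R(\tilde h)+2c_1\gamma$, which gives the first entry of the minimum. The same inequalities show that $\rho=\|f(w)-\tilde h(w)\|_n$ satisfies
$$\rho^2\le C\mu,\qquad\rho^2\lesssim\gamma\min\{\gamma,\mu\}.$$

For the second entry, let $H(Y)=\mathbb E[\tilde h(w)\mid Y]$. This vector lies in the convex hull of $\tilde h(B_1)$, so $\mathbb E\langle\xi,H(Y)\rangle_n\le\mathfrak R(\tilde h)$. Apply Lemma A.3 to $f-H$, and then the conditional Jensen inequality:
$$\mathbb E\langle\xi,f(Y)\rangle_n\le\mathfrak R(\tilde h)+\sqrt{J/n}\,\|f(Y)-H(Y)\|_n\le\mathfrak R(\tilde h)+\sqrt{J/n}\,\|f(Y)-\tilde h(w)\|_n .$$
The Poincaré inequality gives $\mathbb E\langle v,Z\rangle^2\le|v|^2$ for every $v$. Together with Lemma A.2, this yields
$$\|f(Y)-\tilde h(w)\|_n\le\rho+\sigma\big\|(|\nabla f_i(w)|)_i\big\|_n+2\alpha\sigma^2 .$$
After multiplication by $\sqrt{J/n}$, the last two terms are $O(E_0)$ by (6) and (9). Equations (7) and (8) now give $X\lesssim E_0+\rho\sqrt{K/n}$, as required. ∎

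#### A.3.1 Proof of Theorem 2.2

Fix a sample and let $f_i=\ell(\cdot,z_i)$. For $\eta\ge0$ and $x\in\mathbb R^n$, define
$$M_\eta(x)=\max_{w\in B_1}\frac1n\sum_i(x_i-\eta)f_i(w).$$

**Expectation.** Apply Lemma A.5 to a maximizer $w(\xi)$, and subtract $\eta\mu$. For any universal $c$, the arithmetic–geometric mean inequality gives
$$c\min\big\{b,\sqrt{b\min\{b,\mu\}t}\big\}-\eta\mu/2\lesssim b\,\phi_\eta(t).$$
Use this with $(b,t)=(\gamma,K/n)$ and with $(b,t)=(C,1/n)$. For every sample, we obtain
$$\mathbb E_\xi M_\eta(\xi)\le\Gamma_\eta:=c'\Big(\sqrt{C\alpha/n}+\gamma\,\phi_\eta(K/n)+C\,\phi_\eta(1/n)\Big),\tag{10}$$
where $c'$ is universal.

**Symmetrization.** Let $T=\max_{B_1}(L-(1+\epsilon)\hat L)$ and $\eta=\epsilon/(2+\epsilon)$. Let $\hat L'$ be the empirical loss of an independent sample. Then
$$\hat L'-(1+\epsilon)\hat L=(1+\epsilon/2)\big[(\hat L'-\hat L)-\eta(\hat L'+\hat L)\big].$$
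Let $\Psi$ be convex and nondecreasing. Replace $L$ by $\hat L'$ using Jensen's inequality, exchange the $i$-th points of the two samples according to $\xi_i$, and separate the two samples by convexity. This gives
$$\mathbb E\Psi(T)\le\mathbb E\Psi\big((2+\epsilon)M_\eta(\xi)\big).\tag{11}$$

**Concentration.** By (10) and (11), $\mathbb ET\le3\Gamma_\eta$. Changing one sample point changes $T$ by at most $2C/n$. McDiarmid's inequality shows that, with probability at least $1-\delta$,
$$T\le3\Gamma_\eta+C\sqrt{2\log(1/\delta)/n}.\tag{12}$$

If $\epsilon>0$, put $\lambda=\eta/(8C)$ and $\Phi=\lambda nM_{\eta/2}$, which is convex. Since $f_i^2\le Cf_i$,
$$Q\Phi(x)\ge\max_{w\in B_1}\Big[\lambda\sum_i(x_i-\eta/2)f_i(w)-4\lambda^2\sum_if_i(w)^2\Big]\ge\lambda nM_\eta(x).$$
Maurey's inequality and (10) give $\mathbb E_\xi e^{\lambda nM_\eta(\xi)}\le e^{\lambda n\Gamma_{\eta/2}}$. Apply (11) with $\Psi(t)=e^{\lambda nt/(2+\epsilon)}$, followed by Markov's inequality. With probability at least $1-\delta$,
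$$T\le3\Gamma_{\eta/2}+\frac{24C\log(1/\delta)}{\eta n}.\tag{13}$$

Finally, $T\le C$ always. These three bounds are deterministic numbers, so we may use the smallest. Since $\phi_\eta\le\phi_{\eta/2}\le6\phi_\epsilon$, the theorem follows. ∎

### A.4 Proof of Theorem 2.3

Set
$$t=\log\frac8\delta,\qquad\sigma_0^2=\frac{(R-1)^2}{4p},\qquad\sigma_1^2=\frac{1+\epsilon}{2\epsilon}\sqrt{\frac C{\alpha n}},\qquad\sigma=\min\{\sigma_0,\sigma_1\}.$$
For $W\in B_1$, Lemma A.1 places $\mathbb E\ell(W+\sigma Z,z)-\ell(W,z)$ in $[-\beta\sigma^2/2,\alpha\sigma^2/2]$. Let $D(W)$ and $\hat D(W)$ be its population and empirical averages.

Extend the loss by zero outside $B_R$. Apply the linear PAC-Bayes bound with prior $N(0,\sigma^2I)$ and posterior the law of $W+\sigma Z$. As in Lemma A.3, the divergence is at most $\log4+1/(2\sigma^2)$. With probability at least $1-\delta/2$, uniformly on $B_1$,
$$L-(1+\epsilon)\hat L\le\epsilon\hat D+(\hat D-D)+\frac{(1+\epsilon)^2C}{4\epsilon n\sigma^2}+\frac{2Ct}{\epsilon n}.\tag{14}$$

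Symmetrization and (4), with $\beta$ in place of $\alpha$, give $\mathbb E\max_{B_1}(\hat D-D)\le2\beta\sigma(1+2\sigma)/\sqrt n$. Changing one sample point changes this maximum by at most $\beta\sigma^2/n$. By McDiarmid's inequality and $t\ge2$, with probability at least $1-\delta/2$,
$$\max_{B_1}(\hat D-D)\le\frac{2\beta\sigma}{\sqrt n}+4\beta\sigma^2\sqrt{\frac tn}\le\Big(\frac{\epsilon\alpha\sigma^2}2+\frac{2\beta^2}{\epsilon\alpha n}\Big)+\frac2{\epsilon n}\Big(\frac{\beta^2}\alpha+Ct\Big).$$
The second step uses $\sigma^2\le\sigma_1^2\le\epsilon^{-1}\sqrt{C/(\alpha n)}$ and the arithmetic–geometric mean inequality.

Insert this in (14), together with $\hat D\le\alpha\sigma^2/2$ and $\sigma^{-2}\le\sigma_0^{-2}+\sigma_1^{-2}$. We get
$$L-(1+\epsilon)\hat L\le\epsilon\alpha\sigma_1^2+\frac{(1+\epsilon)^2C}{4\epsilon n\sigma_1^2}+\frac4{\epsilon n}\Big(\frac{\beta^2}\alpha+\frac{Cp}{(R-1)^2}+Ct\Big).$$
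Each of the first two terms equals $\frac{1+\epsilon}2\sqrt{C\alpha/n}$. ∎

## B Omitted Proofs from Section 3

We specify a learning problem by a distribution over finitely many loss functions. The following standard shattering argument is used repeatedly.

**Lemma B.1.** *Suppose that functions $g_1,\dots,g_k$ and points $w_s\in B_1$, indexed by $s\in\{0,1\}^k$, satisfy $g_j(w_s)=b+\Gamma s_j$ with $\Gamma>0$. Let $\epsilon\in[0,1]$, and assume that $b=0$ or $\epsilon=0$. Then some distribution on $g_1,\dots,g_k$ and the constant function $b$ has $\mathbb ET_\epsilon\gtrsim\Gamma\,\phi_\epsilon(k/n)$.*

*Proof.* Let $\lambda=\min\{n/(2k),\max\{1,(14\epsilon)^{-2}\}\}$, with $1/0=\infty$. Give each $g_j$ probability $\lambda/n$, and give the remaining mass to the constant function. Optimizing each bit of $s$ separately shows that
$$\mathbb ET_\epsilon\ge\frac{\Gamma k}n\,\mathbb E\big(\lambda-(1+\epsilon)N\big)_+,\qquad N\sim\mathrm{Bin}(n,\lambda/n).$$
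If $\lambda\le1$, the last expectation is at least $\lambda\,\mathbb P(N=0)\ge\lambda/4$, because $\lambda/n\le1/2$.

If $\lambda>1$, the variance $v$ of $N$ is at least $\lambda/2$, and its fourth central moment is at most $v+3v^2\le5v^2$. Hölder's inequality gives $\mathbb E|N-\lambda|\ge\sqrt{v/5}$, so $\mathbb E(\lambda-N)_+\ge\sqrt\lambda/7$. The term $\epsilon N$ costs at most $\epsilon\lambda\le\sqrt\lambda/14$.

In both cases, $\mathbb ET_\epsilon\ge\frac{\Gamma k}{14n}\min\{\lambda,\sqrt\lambda\}\gtrsim\Gamma\,\phi_\epsilon(k/n)$. ∎

### B.1 Proof of Theorem 3.1

**Lemma B.2.** *Let $R\ge1$ and $K=p/R^2\ge48$. Put $k=\lfloor K/48\rfloor$ and $m=\lceil16R^2\rceil$. There are unit vectors $v_s$, $s\in\{0,1\}^k$, with pairwise inner products at most $1/2$, such that each $x\in B_R$ has $\langle x,v_s\rangle>1/2$ for fewer than $m$ indices $s$.*

*Proof.* Draw the vectors independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, a given pair has inner product above $1/2$ with probability at most $e^{-p/8}$.

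A normalized sum $X$ of independent signs satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$. Hence a given set $S$ of $m$ indices has $|\sum_{s\in S}v_s|^2>4m$ with probability at most $(\sqrt2/e)^p\le e^{-p/2}$.

Since $k\le p/48$ and $km\le17p/48$, the total probability of these events is at most
$$4^ke^{-p/8}+2^{km}e^{-p/2}\le e^{-3p/32}+e^{-p/4}<1 .$$
Fix vectors for which none occurs. If some $x\in B_R$ had inner product above $1/2$ with $m$ of them, summing would give $m/2<2R\sqrt m$. This contradicts $m\ge16R^2$. ∎

Fix a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1/2]$ and one on $[1,\infty)$.

**Part (a).** Take the vectors of Lemma B.2, and put $q=4+\log m\lesssim\log(eR)$. For $j=1,\dots,k$, define
$$a_s(x)=(2\langle x,v_s\rangle-1)_+,\qquad F_j(x)=\Big(2^{-q}+\sum_{s:\,s_j=1}a_s(x)^q\Big)^{1/q},\qquad g_j=\Gamma\,\psi(F_j).$$
We have $F_j(v_s)=1/2$ if $s_j=0$, and $F_j(v_s)\ge1$ if $s_j=1$. Thus $g_j(v_s)=\Gamma s_j$.

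With all sums taken over $s_j=1$,
$$\nabla F_j=2F_j^{1-q}\sum a_s^{q-1}v_s,\qquad\nabla^2F_j=4(q-1)F_j^{1-q}\sum a_s^{q-2}v_sv_s^\top-\frac{q-1}{F_j}\nabla F_j\nabla F_j^\top .$$
At each point of $B_R$, fewer than $m$ of the $a_s$ are nonzero. For $l=1,2$, Hölder's inequality gives
$$\sum a_s^{q-l}\le m^{l/q}F_j^{q-l}\le e^lF_j^{q-l}.$$
Since $F_j\ge1/2$, we obtain $|\nabla F_j|\le2e$ and $\|\nabla^2F_j\|_*\le16e^2q$. The chain rule then gives $\|\nabla^2g_j\|_*\lesssim\Gamma\log(eR)$.

Take $\Gamma$ to be a small universal multiple of $\gamma$. The functions $g_j$ lie in $[0,C]$ and satisfy (N), so Lemma B.1 gives the lower bound.

Finally, $g_j$ is $C^3$ because $q>3$. At any point of $B_R$, its third derivative is a combination of at most $m^3$ tensors $v_s\otimes v_{s'}\otimes v_{s''}$, with coefficients bounded in terms of $C$ and $R$. This proves the Lipschitz claim.

**Part (b).** Use Lemma B.2 with $R=1$, and put
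$$g_j(x)=\Gamma\sum_{s:\,s_j=1}\psi\big(1-4|x-v_s|^2\big).$$
The summands are supported in balls of radius $8^{-1/2}$ whose centers are at distance at least one. Their supports are therefore disjoint, and $g_j(v_s)=\Gamma s_j$. The Laplacian of a summand is
$$-8p\,\psi'+64|x-v_s|^2\psi''\le8\max|\psi''| .$$
Take $\Gamma$ to be a small universal multiple of $\min\{C,\alpha\}$, and apply Lemma B.1. ∎

### B.2 Proof of Theorem 3.2

**Upper bound.** We have $\mathcal G\le C$, and
$$\max_{B_1}|L-\hat L|\le\max_{B_1}(L-\hat L)+\max_{B_1}(\hat L-L)+|L(0)-\hat L(0)| .$$
By symmetrization, the expectation is at most $4\sup_f\mathfrak R(f)+C/\sqrt n$, where the supremum is over admissible tuples.

If $A\le p$, then $A\asymp p\log(1+A/p)$, and Lemma A.5 gives the claim.

If $A>p$, take $\sigma$ as in Lemma A.5. Then $\alpha\sigma^2\le C$, and $\sigma^{-2}\le11A$ because $K\le p/4$. Use (4) and Lemma A.3 with the logarithmic choice of $J$:
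$$\mathfrak R(f)\le2C\sqrt{J(\sigma)/n}\lesssim C\sqrt{p\log(1+A/p)/n}.$$

**Lower bound.** It suffices to obtain each term from a separate problem. The first two constructions satisfy (N), and hence (T).

*The term $C/\sqrt n$.* Let the loss be identically $0$ or identically $C$, with equal probabilities.

*The term involving $A$.* Suppose first that $A\le p$. Let $k=\lceil A\rceil$ and
$$g_j(x)=\frac C2\big(1+\sin(\sqrt A\,x_j)\big),\qquad w_s=k^{-1/2}(2s_1-1,\dots,2s_k-1,0,\dots,0).$$
Lemma B.1 applies with $\epsilon=0$ and $\Gamma=C\sin\sqrt{A/k}\gtrsim C\sqrt{A/k}$. It gives $\mathcal G\gtrsim C\min\{1,\sqrt{A/n}\}$, since $A/k\ge1/2$ whenever $k>n$. If $p<A<4p$, use the same construction with $p$ in place of $A$.

If $A\ge4p$, let $t=\lfloor\log_4(A/p)\rfloor$ and $h=A^{-1/2}$. The grid $\{0,h,\dots,(2^t-1)h\}^p$ lies in $B_1$. For each $j\le p$ and $l\le t$, take a function of $x_j$ that equals $\Gamma$ times the $l$-th binary digit of $x_j/h$ at the grid points. Disjoint smooth bumps of width $h$ give such a function with values in $[0,\Gamma]$ and second derivative $O(\Gamma A)$. It satisfies (N) when $\Gamma$ is a small universal multiple of $C$. Apply Lemma B.1 with $k=pt\asymp p\log(1+A/p)$.

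*The term involving $K$.* If $K<48$, this term is $O(C/\sqrt n)$ and is already covered. If $K\ge48$ and the condition is (N), use Theorem 3.1(a).

It remains to treat (T) with $K\ge48$. Let $k=\lfloor K\rfloor\le p$, and define $w_s$ by the formula above. Let $X$ be Brownian motion started at $x$, and let $\tau$ be its exit time from $B_{2R}$. Put
$$g_j(x)=C\,\mathbb P_x\big(X_j(\tau)>0\big).$$
This function lies in $[0,C]$ and is harmonic inside $B_{2R}$, so it satisfies (T).

Let $\tau_0$ be the hitting time of $\{x_j=0\}$. The reflection principle gives
$$g_j(w_s)=\frac C2\big(1+(2s_j-1)\kappa\big),\qquad\kappa=\mathbb P_{w_s}(\tau<\tau_0).$$
By symmetry, $\kappa$ depends on neither $s$ nor $j$.

To bound $\kappa$ from below, take $s_j=1$ and set
$$y=k^{-1/2},\qquad\tau_*=\min\{\tau,\tau_0\},\qquad H=X_j(\tau_*)\ge0,\qquad I=\mathbb E\int_0^{\tau_*}X_j(u)\,du .$$
Dynkin's formula for $x_j$, $x_j^3$ and $x_j|x|^2$ gives
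$$\mathbb EH=y,\qquad\mathbb EH^3=y^3+3I,\qquad y+(p+2)I=\mathbb E\big[H|X(\tau_*)|^2\big]\le4R^2y .$$
Hence $I\le4y/K\le4y^3$ and $\mathbb EH^3\le13y^3$. Hölder's inequality gives
$$y=\mathbb E[H\mathbf 1\{H>0\}]\le(13y^3)^{1/3}\kappa^{2/3},$$
so $\kappa\ge13^{-1/2}$. Lemma B.1 with $\epsilon=0$ and $\Gamma=C\kappa$ yields $\mathcal G\gtrsim C\min\{1,\sqrt{K/n}\}$. ∎
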